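# Existence Theorems for Problems of Bolza with Nonconvex Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the boundary value problem of Bolza for continuously differentiable Hamiltonians that need not be convex in the momentum. Suppose the Hamiltonian is superlinear in the momentum and bounded above at zero momentum, and that no trajectory escapes in finite time. Then any two points of a connected manifold are joined by a trajectory of duration $T$ for almost every $T$. On a closed manifold they are joined by infinitely many. In $R^n$ the upper bound can be replaced by Rockafellar's growth condition. The customary growth hypothesis on the derivatives of the Hamiltonian is not needed.

Exceptional durations do occur, even for a smooth autonomous Hamiltonian of quadratic growth on the two-torus. For every duration, however, the endpoints of the trajectories from a given point are dense. Density persists under growth conditions of saddle type, with an application to geodesically complete spacetimes.

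## 1. Introduction

Let $M$ be a connected manifold, for instance $R^n$, and let $H(t,x,p)$ be a real function on $[0,1]\times T^*M$. A *trajectory* is an absolutely continuous solution of
$$\dot x=H_p(t,x,p),\qquad \dot p=-H_x(t,x,p).$$
Given a submanifold $S$ of $M\times M$, a function $l$ on $S$ and a duration $T\in(0,1]$, problem $(B_T)$ asks for a trajectory on $[0,T]$ such that
$$(x(0),x(T))\in S,\qquad (p(0),-p(T))=dl\ \text{ on the tangent space of }S.$$
When $S$ is a point, this is the problem of joining two given points in time $T$. The solutions are the critical points of
$$\Phi(x,p)=\int_0^T\big(p\cdot\dot x-H(t,x,p)\big)\,dt+l(x(0),x(T)).$$

If $H$ is convex in $p$, maximization over $p$ turns $\Phi$ into a Bolza functional, to which Tonelli's direct method applies. Rockafellar [1] showed that the compactness this method needs follows from inequalities on the *values* of $H$ and $l$, such as
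$$H(t,x,p)\le\theta(t,|p|)+|x|\big(\sigma(t)+\rho(t)|p|\big).\tag{1}$$
These inequalities make sense without convexity. We ask whether they still produce solutions.

The existing theory of nonconvex superlinear Hamiltonians rests on conditions on the *derivatives* of $H$, going back to Rabinowitz [2]; see [3, 4]. The closest result we know is that of Abbondandolo and Figalli [5]. For closed $M$ they obtain solutions, infinitely many when both endpoints are fixed, if $H$ is smooth and superlinear, its flow is complete, and
$$p\cdot H_p-H\to+\infty\quad\text{as }|p|\to\infty.\tag{2}$$
Condition (2) converts a bound on $\Phi$ into a bound on the trajectory. It is automatic in the convex case, but a uniformly small change of $H$ can destroy it. Conditions on values alone appear in [6], for periodic orbits of compactly supported Hamiltonians, and in [7], for connecting trajectories whose duration is bounded but not prescribed.

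This paper determines what remains when (2) is dropped. Under the conditions below, and with the second endpoint confined to a compact set, solutions exist for almost every $T$ (Existence Theorem 1). For every $T$, the points reached from a given point are dense (Existence Theorem 2). In dimension at least two, "almost every" cannot be improved to "every" (Section 5). These results do not contain those of [1], since we require differentiability and completeness and obtain minimax points rather than minimizers.

Our standing assumptions are as follows. The manifold $M$ has positive dimension and no boundary, and carries an auxiliary complete Riemannian metric. The function $H$ is measurable in $t$ and $C^1$ in $(x,p)$. On each compact subset of $T^*M$, $|H|+|dH|$ is bounded by a summable function of $t$. The submanifold $S$ is nonempty, closed as a subset, and without boundary, and $l$ is smooth.

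We say that $H$

- is *complete* if every trajectory extends to $[0,1]$;
- satisfies the *upper growth condition* if $H(t,x,0)\le\gamma(t)$ for all $x$, with $\gamma$ summable;
- satisfies the *lower growth condition* if for every compact $C\subset M$ and $r>0$ there is a summable $\gamma$ with $H(t,x,p)\ge r|p|-\gamma(t)$ for $x\in C$.

The method combines two known devices. One is the finite-dimensional minimax of Chaperon [8], Laudenbach and Sikorav [9] and Viterbo [10]. The other is Struwe's use of a monotone parameter, which yields periodic orbits on almost every energy level [11]. Here the parameter is the duration. The growth conditions bound the minimax value. Its derivative in $T$ then bounds the momentum at the single instant $T$, and completeness controls the rest of the trajectory.

## 2. Minimax Values Depending on a Parameter

Homology is singular, with coefficients in $Z_2$. A class is *carried* by a set if it has a representative there.

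Let $\mathcal X$ be a closed subset of a complete finite-dimensional Riemannian manifold. Suppose that $\mathcal X$ is the total space of a vector bundle $\pi:\mathcal X\to\Omega$ of rank $d$, and let $Y$ be the complement of an open disc bundle with continuous radius. The Thom isomorphism assigns to each nonzero $\alpha\in H_i(\Omega)$ a nonzero $\bar\alpha\in H_{i+d}(\mathcal X,Y)$. For continuous $A$, define
$$c(\alpha,A)=\inf\{\max_{z}A : z\text{ a relative cycle in }\bar\alpha\}.$$
The next two propositions are standard, but we need them in this form.

**Proposition 1.** *(a) If $\alpha$ is carried by $Z\subset\Omega$, then $c(\alpha,A)\le\sup_{\pi^{-1}Z}A$.*

*(b) If $u$ is a continuous section missing $Y$ and $a>c(\alpha,A)$, then $\alpha$ is carried by $O=\{A\circ u<a\}$. In particular, $O$ is nonempty.*

*Proof.* Part (a) is the naturality of the Thom isomorphism. For (b), put $W=\mathcal X\setminus u(\Omega)$, so that $H_*(\mathcal X,Y)=H_*(\mathcal X,W)$. A cycle on which $A<a$ lies in $W\cup\pi^{-1}O$. By excision, its class comes from $H_*(\pi^{-1}O,\,W\cap\pi^{-1}O)$. Naturality now applies again. ∎

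**Proposition 2.** *Let $A_s$, $s_0\le s\le s_1$, be smooth functions on the ambient manifold, continuous and piecewise affine in $s$, with $\partial_sA_s$ bounded above on $\mathcal X$. Suppose that the gradient flow of each $A_s$ preserves $\mathcal X$, and that $|\nabla A_s|\to\infty$ at infinity in $\mathcal X$. Suppose also that $c(s)=c(\alpha,A_s)$ is finite and $A_s\le c(s)-1$ on $Y$. Then $c'$ exists almost everywhere, and*
$$\int_{s_0}^{s_1}-c'(s)\,ds\le c(s_0)-c(s_1).$$
*For almost every $s$, $A_s$ has a critical point in $\mathcal X$ at which $A_s=c(s)$ and $\partial_sA_s\ge c'(s)$.*

*Proof.* If $\partial_sA_s\le k$, then $c(s)-ks$ is nonincreasing. This gives the first two assertions.

Let $s$ be a point of differentiability of $c$, interior to one of the affine pieces. The critical points at level $c(s)$ form a compact set, possibly empty. If the last assertion fails, this set has a neighborhood $U$ on which $\partial_sA_s<k'$, for some $k'<c'(s)$.

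By the deformation lemma [12, Chapter II], there are $\varepsilon>0$ and a deformation along gradient lines which fixes $Y$, does not increase $A_s$, and takes $\{A_s\le c(s)+\varepsilon\}$ into $\{A_s\le c(s)-\varepsilon\}\cup U$. Apply it to cycles whose maxima tend to $c(s)$. For small $\tau>0$ we obtain
$$c(s+\tau)\le\max\{c(s)+k'\tau,\ c(s)-\varepsilon+k\tau\}.$$
Hence $c'(s)\le k'$, a contradiction. ∎

## 3. Hamiltonians Quadratic at Infinity

We begin with the approximation to which our estimates will be applied.

**Proposition 3.** *Let $Q$ be a smooth function on $T^*M$. There are smooth Hamiltonians $G_k$, each equal to $Q$ outside a compact set, with the following properties.*

*(a) Suppose both $H$ and $Q$ are at least $f(x,p)-\gamma(t)$ on some subset of $T^*M$, with $\gamma\ge0$ summable. Then $G_k\ge f-\gamma_k$ there, with $\gamma_k\ge0$ continuous and $\int\gamma_k\le\int\gamma+1$. The same holds for upper bounds.*

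*(b) Suppose $H$ is complete, and $z_k$ is a trajectory of $G_k$ on $[0,T]$ with $z_k(T)$ in a fixed compact set, for infinitely many $k$. Then a subsequence converges uniformly to a trajectory of $H$, and the action integrals converge.*

*Proof.* Extend $H$ periodically in $t$ and mollify in $t$. This preserves the inequalities in (a), with $\gamma$ mollified. Take compactly supported cutoffs $0\le\vartheta_k\le1$, eventually equal to 1 on each compact set. On the support of $\vartheta_k$, approximate the mollified function and its differential within $1/k$ by a smooth $H_k$. Then $G_k=\vartheta_kH_k+(1-\vartheta_k)Q$ satisfies (a), and for each compact $D\subset T^*M$,
$$\int_0^1\max_D\big(|G_k-H|+|dG_k-dH|\big)\,dt\to0.$$

Thus (b) follows from Ascoli's theorem if the $z_k$ stay in a compact set. If they do not, follow $z_k$ backward from $T$ until it reaches the boundary of a large compact set, and let that set increase to $T^*M$. A diagonal subsequence converges to a trajectory of $H$ that reaches all of these boundaries. This contradicts completeness. ∎

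For the rest of this section, let $l\ge0$ have compact level sets $\{l\le a\}$, and fix
$$G=\tfrac12|p|^2+K(t,x,p),$$
where $K$ is smooth with compact support.

Let $h=1/\nu$ and $t_j=jh$. For a chain $x=(x_0,\dots,x_\nu)$ in $M$ with $(x_0,x_\nu)\in S$, put
$$E(x)=l(x_0,x_\nu)+\frac1{2h}\sum_{j<\nu}\operatorname{dist}(x_j,x_{j+1})^2,\qquad \Omega=\{E\le\Lambda\}.$$
The points of the chains in $\Omega$ lie in a compact set that depends on $\Lambda$ but not on $h$. Their steps have length at most $\sqrt{2\Lambda h}$. Hence, for small $h$, both $E$ and $\xi_j=\exp_{x_j}^{-1}x_{j+1}$ are smooth near $\Omega$.

Attach covectors $p_j\in T^*_{x_j}M$, $j<\nu$, and let $\mathcal X$ be the resulting bundle over $\Omega$. The ambient manifold is the same bundle over all chains, with the metric given by the Levi-Civita connection. Let $\chi$ be a smooth function of $E$ with values in $[0,1]$, equal to 1 for $E\le\Lambda/2$ and to 0 for $E\ge\Lambda$. Define
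$$w_j=h^2+\operatorname{meas}\big([t_j,t_{j+1}]\cap[0,T]\big),$$
$$F_T=\sum_j\big(p_j\cdot\xi_j-w_jG(t_j,x_j,p_j)\big)+l(x_0,x_\nu),$$
$$A_T=\chi F_T+(1-\chi)\Big(\Lambda-\tfrac12\sum_jw_j|p_j|^2\Big).$$

Where $E\ge\Lambda$, the gradient of $A_T$ is tangent to the fibers, so its flow preserves $\mathcal X$. On the fibers of $\mathcal X$, $A_T$ is a negative definite quadratic form plus a function with bounded gradient. Therefore $A_T\to-\infty$ and $|\nabla A_T|\to\infty$ at infinity in $\mathcal X$, uniformly in $T$. The weights are chosen so that, for $t_j<T<t_{j+1}$,
$$-\partial_TA_T=\tfrac12|p_j|^2+\chi K(t_j,x_j,p_j).\tag{3}$$

**Proposition 4.** *Given $\beta$, let $\Lambda$ be large enough in terms of $G$ and $\beta$. Then every critical point of $A_T$ with $A_T\le\beta$ has $E<\Lambda/2$.*

*For fixed $T$, take such critical points along a sequence $h\to0$, and place $(x_j,p_j)$ at time $t_j$. A subsequence converges uniformly to a solution of $(B_T)$ for $G$, continued as a constant after $T$. The critical values converge to $\Phi$.*

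*Proof.* At a critical point, $\chi\xi_j=w_j(p_j+\chi K_p)$. Complete the square in $p_j$ and use $w_j\le2h$ and $l\ge0$. This gives
$$A_T\ge\tfrac12\chi^2E+(1-\chi)\Lambda-c_G,\qquad c_G=\max|K_p|^2+2\max|K|.$$
If $E\ge\Lambda/2$, the right side is at least $\Lambda(1-\chi/2)^2-c_G\ge\Lambda/4-c_G$. This proves the first assertion. The points in question are therefore critical for $F_T$.

The covariant derivatives of $\exp_x^{-1}x'$ in $x$ and in $x'$ are, respectively, minus the identity and parallel transport, up to errors $O(\operatorname{dist}(x,x')^2)$. Write $\tau$ for parallel transport and $\nabla_x$ for the horizontal derivative. The critical point equations become
$$\xi_j=w_jG_p,\qquad p_j-\tau p_{j-1}=-w_j\nabla_xG+O\big(|\xi_{j-1}|^2|p_{j-1}|+|\xi_j|^2|p_j|\big).$$

We have $\sum|\xi_j|^2\le\Lambda h$, and $w_j\ge h$ when $t_{j+1}\le T$. So the first equation bounds $\min_j|p_j|$ independently of $h$. Since $\nabla_xG=\nabla_xK$ is bounded, summing the second equation bounds $\max_j|p_j|$.

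It follows that $\xi_j=O(h)$ and that the error terms are $O(h^2)$. The equations are thus a consistent difference scheme for
$$\dot x=1_{[0,T]}G_p,\qquad Dp/dt=-1_{[0,T]}\nabla_xG,$$
which on $[0,T]$ is Hamilton's system in covariant form. Ascoli's theorem gives convergence of the chains and of the critical values. Variation of $(x_0,x_\nu)$ along $S$ gives $(p_0,-p_{\nu-1})=dl+O(h)$, and hence the boundary condition. ∎

Let $\mathcal P$ be the space of continuous paths $[0,1]\to M$ whose pair of endpoints lies in $S$. By approximation with broken geodesics, each $\alpha\in H_*(\mathcal P)$ is carried by a compact family of uniformly Lipschitz paths. Let $L(\alpha)$ be the infimum of the possible Lipschitz constants.

The main result of this section has bounds that involve no derivative of $G$.

**Terminal Energy Theorem.** *Let $0<T_0<1$. Let $\alpha\ne0$ be carried by a compact family $Z\subset\mathcal P$ of $r$-Lipschitz paths which lie in a set $C\subset M$ and are constant on $[T_0,1]$. Suppose that $\kappa\in\{0,1\}$ and that continuous functions $\gamma_0,\gamma_1\ge0$ satisfy*
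$$G\le\gamma_0(t)\ \text{ for }|p|\le\kappa,\qquad G\ge r|p|-\gamma_1(t)\ \text{ for }x\in C.$$
*Put*
$$\beta_0=\kappa(L(\alpha)-2)-\int\gamma_0-1,\qquad \beta_1=\max_Zl+\int\gamma_1+1.$$
*Then there is a summable $g$ with $\int_{T_0}^1g\le\beta_1-\beta_0$ such that, for almost every $T\in[T_0,1]$, problem $(B_T)$ for $G$ has a solution with*
$$\beta_0\le\Phi\le\beta_1,\qquad G(T,x(T),p(T))\le g(T).$$

*Proof.* Choose $\Lambda$ as in Proposition 4 for $\beta_1$, and larger than both $\beta_1+2$ and $r^2+2\max_Zl$. Then take $h$ small.

Sampling the paths of $Z$ at the times $t_j$ gives a class $\alpha_h\in H_*(\Omega)$. Geodesic interpolation maps $\alpha_h$ to $\alpha$, so $\alpha_h\ne0$. Let $Y=\{|p|\ge R\}$, with $R>\sqrt\nu$ so large that $A_T\le\beta_0-1$ on $Y$ for all $T$. Put $c_h(T)=c(\alpha_h,A_T)$ for $T\ge T_0$.

Over the sampled paths, $\chi=1$ and $|\xi_j|\le rw_j$. Hence $A_T\le\max_Zl+\sum w_j\gamma_1(t_j)\le\beta_1$ there. Proposition 1(a) gives $c_h\le\beta_1$.

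For the lower bound use the section $p_j=\kappa\xi_j/\sqrt{|\xi_j|^2+h^2}$. Along it,
$$F_T\ge\kappa\Big(\sum|\xi_j|-1\Big)-\int\gamma_0-1,\qquad \Lambda-\tfrac12\sum w_j|p_j|^2>\beta_1+1.$$
Let $c_h(T)<a<\beta_1+1$. By Proposition 1(b), $\alpha_h$ is carried by chains at which $F_T<a$ along this section. If $\kappa=0$, this gives $a\ge\beta_0$.

If $\kappa=1$, then $\alpha$ is carried by broken geodesics of length less than $a+\int\gamma_0+2$. Reparametrize each in proportion to time plus arc length. This is a homotopy, and the new Lipschitz constants are at most one plus the length. So again $a\ge\beta_0$. Thus $c_h\ge\beta_0$.

Proposition 2 now gives $\int-c_h'\le\beta_1-\beta_0$. Together with (3) and Proposition 4, it also gives, for almost every $T$, a critical point at level $c_h(T)$ with
$$G(t_j,x_j,p_j)\le-c_h'(T),\qquad t_j<T<t_{j+1}.$$
The functions $-c_h'$ are bounded below by $\min G$. By Fatou's lemma, $g=\liminf_{h\to0}(-c_h')$ has the stated integral bound. For almost every $T$, apply Proposition 4 along a sequence realizing this lower limit. ∎

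## 4. Existence of Solutions

**Existence Theorem 1.** *Let $H$ be complete and satisfy the upper and lower growth conditions. Let $l$ have compact level sets, and let the second components of the points of $S$ lie in a compact set. Then $(B_T)$ has a solution for almost every $T\in(0,1]$.*

*If moreover $M$ is compact and $H_*(\mathcal P)$ is infinite-dimensional, then for almost every $T$ there are solutions with $\Phi$ arbitrarily large.*

*Proof.* We may assume $l\ge0$. Fix $\alpha\ne0$ and $T_0$. After reparametrizing paths, we can choose $Z$, $r\ge1$ and a compact $C$ as in the Terminal Energy Theorem, with $C$ containing all second components of $S$. Take $\kappa=1$ if $M$ is compact and $\kappa=0$ otherwise.

Apply Proposition 3 with $Q=\frac12|p|^2$. The $G_k$ satisfy the hypotheses of the Terminal Energy Theorem, with functions $\gamma_{0k},\gamma_{1k}$ whose integrals are bounded in $k$. The bound for $\gamma_{0k}$ does not depend on $\alpha$.

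For almost every $T\ge T_0$ we obtain solutions $(x_k,p_k)$ for $G_k$. Since $x_k(T)\in C$,
$$|p_k(T)|\le g_k(T)+\gamma_{1k}(T).$$
The right sides are nonnegative and have bounded integrals. By Fatou's lemma, for almost every $T$ some subsequence of $p_k(T)$ is bounded. Proposition 3(b) then yields a solution of $(B_T)$ for $H$. It satisfies $\Phi\ge\kappa L(\alpha)-c$, with $c$ independent of $\alpha$. Letting $T_0\to0$ along a sequence proves the first assertion.

Now let $M$ be compact, and fix $R$. Sampling at a sufficiently fine fixed subdivision factors the inclusion of the $R$-Lipschitz paths in $\mathcal P$, up to homotopy, through a compact polyhedron. So the classes with $L(\alpha)<R$ span a finite-dimensional space. Hence there is a sequence of classes with $L(\alpha)\to\infty$, and we discard the union of their exceptional null sets. ∎

Rockafellar's inequality (1) reduces to the upper growth condition by a change of momentum.

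**Corollary 1.** *Let $M=R^n$. Let $H$ be complete and satisfy the lower growth condition and (1), where $\sigma,\rho\ge0$ are summable and $\theta(t,s)$ is summable in $t$ and nondecreasing in $s$. Suppose that $b$ is bounded on $S$ and $l(a,b)\ge l_0(a)$, where $l_0(a)/|a|\to+\infty$ as $|a|\to\infty$. Then $(B_T)$ has a solution for almost every $T$.*

*Proof.* Take a smooth $\psi$ which vanishes near all the points $b$, with $|\nabla\psi|\le1$ and $|x|-\psi(x)$ bounded. Let $\dot k=-\sigma-\rho k$ with $k(1)=0$, so that $k\ge0$. The substitution $p=\tilde p+k(t)\nabla\psi(x)$ turns $(B_T)$ into the same problem for
$$\tilde H(t,x,\tilde p)=H(t,x,\tilde p+k\nabla\psi)+\dot k\psi,\qquad \tilde l(a,b)=l(a,b)-k(0)\psi(a).$$
By (1),
$$\tilde H(t,x,0)\le\theta(t,k(0))+(|x|-\psi(x))(\sigma+\rho k).$$
Thus $\tilde H$ satisfies the upper growth condition, and $\tilde l$ has compact level sets. The remaining hypotheses are preserved. ∎

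For autonomous systems on a closed manifold, superlinearity is the only hypothesis left.

**Corollary 2.** *Let $M$ be compact and $H\in C^1(T^*M)$, with $H/|p|\to+\infty$ uniformly as $|p|\to\infty$. For any $a,b\in M$ and almost every $T>0$, infinitely many trajectories join $a$ to $b$ in time $T$.*

*Proof.* Conservation of energy gives completeness. If $\pi_1(M)$ is infinite, $\mathcal P$ has infinitely many components. Otherwise apply Serre's theorem [13] to the universal cover: the loop space of a closed simply connected manifold has nonzero homology in infinitely many degrees. Replacing $H$ by its integer multiples covers all $T>0$. ∎

*Remark.* None of the three conditions on $H$ can be omitted from Existence Theorem 1. For the lower growth condition take $H=0$. For completeness take a free particle in the punctured plane, with opposite endpoints. For the upper growth condition take $H=\frac12p^2+\mu e^{-x}$ on $R$. Its return times to $x=0$ are at most a constant times $\mu^{-1/2}$.

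The next theorem treats a prescribed duration, normalized to 1. It allows $H$ to tend to $-\infty$ in some directions, as happens for indefinite metrics and in zero-sum games. The configuration space is $M\times R^m$, with points $(x,y)$ and momenta $(p,q)$.

We say that $H$ satisfies the *saddle growth condition* if for each compact $C\subset M$ and $r>0$ there is a summable $\gamma$ such that
$$H(t,x,y,p,0)\ge r|p|-\gamma(t)\quad\text{for }x\in C\text{ and all }y,p,$$
$$H(t,x,y,0,q)\le\gamma(t)-r|q|\quad\text{for }|y|\le r\text{ and all }x,q.$$
For $m=0$ these are the lower and upper growth conditions.

**Existence Theorem 2.** *Let $H$ be complete and satisfy the saddle growth condition. Then the trajectories starting over any given point at time 0 reach a dense subset of $M\times R^m$ at time 1.*

*Proof.* We may take the starting point to be $(a,0)$. Let $(b,b')$ be the target. Choose a smooth proper function $l\ge0$ on $M$ vanishing only at $b$, and form $E,\Omega,\chi$ with $S=\{a\}\times M$.

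The function $Q=\frac12(|p|^2+|y|^2-|q|^2)$ satisfies the saddle growth condition. Let $G=Q+K$ be one of the approximations in Proposition 3. Adjoin variables $y_1,\dots,y_\nu$ and $q_0,\dots,q_{\nu-1}$, with $y_0=0$. For $0<\varepsilon\le1$ and $0\le s\le1$, put
$$N_s=\sum_j\big(q_j\cdot(y_{j+1}-y_j)-hQ_j\big)-\frac{1+s}{\varepsilon}|y_\nu-b'|^2,$$
$$F_s=N_s+\sum_j(p_j\cdot\xi_j-hK_j)+\frac{2-s}{\varepsilon}\,l(x_\nu),\qquad A_s=\chi F_s+(1-\chi)(\Lambda+N_s).$$
Here $Q_j$ and $K_j$ are evaluated at $(t_j,x_j,y_j,p_j,q_j)$.

The quadratic part of $A_s$ in $(p,y,q)$ is negative definite in $(p,y)$ and positive definite in $q$, hence nondegenerate. So $|\nabla A_s|\to\infty$ at infinity over $\Omega$. As before, the gradient flow preserves $\{E\le\Lambda\}$.

Regard $(x,q)$ as base variables and $(p,y)$ as fiber variables. On $Y=\{|(p,y)|\ge R(1+|q|)\}$, the function $A_s$ is as negative as we please when $R$ is large. Let $\alpha$ be the class of the base point with $q=0$ and $x$ sampled from a fixed smooth path from $a$ to $b$.

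For $\Lambda$ large and $h$ small, the first saddle inequality gives $A_s\le\Gamma$ on the fiber over this point. Along the section $p=0$, $y_j=t_jb'$, the second inequality gives $F_s\ge-\Gamma$ and $N_s\ge-\Gamma$. The constant $\Gamma$ is independent of $G,\Lambda,h,s$ and $\varepsilon$. By Propositions 1 and 2, for some $s$ there is a critical point with $|A_s|\le\Gamma$ and
$$\chi\,l(x_\nu)+|y_\nu-b'|^2=-\varepsilon\,\partial_sA_s\le2\Gamma\varepsilon.\tag{4}$$

We check that the proof of Proposition 4 applies to this point. Differentiate $A_s$ in the direction $(y,-q)$. The bilinear term drops out, and we obtain
$$h\sum_j(|y_j|^2+|q_j|^2)+|y_\nu|^2\le c,$$
with $c$ independent of $\Lambda$ and $h$. Differentiation in the direction $q$ then bounds the bilinear term. Thus the new terms of $A_s$ are bounded independently of $\Lambda$ and $h$, and the earlier estimate gives $E<\Lambda/2$ for large $\Lambda$.

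The new equations are $y_{j+1}-y_j=hG_q$ and $q_j-q_{j-1}=-hG_y$. With the preceding bound they show that $y_j$ and $q_j$ are uniformly bounded. We can therefore pass to the limit $h\to0$ as before.

We obtain a trajectory of $G$ from $(a,0)$ whose endpoint satisfies (4) with $\chi=1$. Its terminal momentum is minus the differential of the endpoint terms, so it is bounded for fixed $\varepsilon$, independently of $G$. Proposition 3(b) gives a trajectory of $H$ satisfying the same endpoint estimate. As $\varepsilon\to0$, these endpoints tend to $(b,b')$. ∎

**Corollary 3.** *Let $M=R$. Let $H$ be $C^2$ and complete, and satisfy the upper and lower growth conditions. Then any two points are joined in every time $T\in(0,1]$.*

*Proof.* The endpoint depends continuously on the initial momentum. So the endpoints form an interval, which is dense in $R$. ∎

**Corollary 4.** *Let $g_y-n(x,y)^2dy^2$ be a smooth, geodesically complete Lorentzian metric on $M\times R$. Suppose that $n$ is bounded on each slab $M\times[-r,r]$. Suppose also that the Riemannian metrics $g_y$ are bounded above on each compact subset of $M$, uniformly in $y$. Then the exponential map at every point has dense image.*

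*Proof.* The geodesic Hamiltonian $\frac12(|p|_{g_y}^2-q^2/n^2)$ satisfies the saddle growth condition. ∎

De Sitter space violates only the bound on $g_y$, and the universal cover of anti-de Sitter space violates only the bound on $n$. The conclusion fails for both. Benci, Fortunato and Masiello [14] obtain exact geodesic connectedness for such splittings, but under additional bounds and asymptotic sign conditions on the derivatives in $y$. Corollary 4 asserts only density.

## 5. Exceptional Durations

We show that the null set in Existence Theorem 1 can be nonempty. The solutions for one duration are the intersection points of two Lagrangian submanifolds. Each intersection will be pushed to infinity by a finger move, as in the Whitney trick, along a surface on which the symplectic form vanishes.

Write $z=(X,P)\in R^2\times R^2$ and $\langle z\rangle=1+|z|$, and let
$$\Sigma=\{X_2=P_1=0,\ X_1\ge0,\ P_2\ge0\}.$$

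**Proposition 5.** *For every neighborhood $U$ of $\Sigma$ there is a symplectic diffeomorphism $\psi$ of $R^4$, with support in $U$, such that*
$$\psi(\{X=0\})\cap\{P=0\}=\varnothing,\qquad c^{-1}\langle z\rangle\le\langle\psi(z)\rangle\le c\langle z\rangle,$$
*where $c$ is an absolute constant.*

*Proof.* The involution $J(X_1,X_2,P_1,P_2)=(P_2,P_1,X_2,X_1)$ preserves $\Sigma$ and reverses the symplectic form. We may assume $J(U)=U$.

Let $\Sigma'=\Sigma\cap\{P_2\le4(1+X_1)\}$. Take a smooth $\varphi$ equal to 1 on an open set $V\supset\Sigma'$, with support in $U$ and within distance 1 of $\Sigma'$. On this support, $|P|\le c\langle X\rangle$.

Take a smooth $\zeta:R^2\to[0,1]$ equal to 1 near the ray $\{X_1\ge0,\ X_2=0\}$. Let its support lie in $\{X_1>-\frac12,\ |X_2|<1\}$, and be so close to the ray that
$$(X,(0,r))\in V\quad\text{whenever }X\in\operatorname{supp}\zeta,\ 0\le r\le4(1+X_1).$$
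Let $\omega$ be smooth and odd, with $0\le\omega'\le1$, $\omega(s)=s$ for $|s|\le1$, and $\omega'(s)=0$ for $|s|\ge2$.

We use smooth functions $\delta>0$ on $[-1,\infty)$ with $\delta'\le-2\delta$. To take $\delta$ *small* will mean placing $\delta+|\delta'|$ below a prescribed positive continuous function. This is always possible with $\delta(u)=e^{-2u}\int_u^\infty\eta$ and a suitable $\eta>0$. Define
$$f(X)=\zeta(X)\,\delta(X_1)\,\omega(s),\qquad s=\frac{4(1+X_1)X_2}{\delta(X_1)}.$$
Where $\zeta=1$ locally,
$$f_{X_1}=\delta'(\omega-s\omega')+\frac{\delta\,s\omega'}{1+X_1},\qquad f_{X_2}=4(1+X_1)\,\omega'.$$
If $\omega'(s)<\frac14$, then $|\omega|\ge1$ and $|s|\omega'\le\frac12$. For $X_1\ge0$ this forces $X_2f_{X_1}<0$. Consequently, where $\zeta=1$ locally,
$$X_1\ge0\ \text{ and }\ X_2f_{X_1}\ge0\quad\text{imply}\quad f_{X_2}\ge1+X_1.\tag{5}$$

On the support of $\zeta$ we have $|f|\le2\delta$. Also $\nabla f$ is within a constant times $(\delta+|\delta'|)(1+|\nabla\zeta|)$ of a point $(0,r)$ with $0\le r\le4(1+X_1)$. So, for small $\delta$,
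$$|f\nabla\varphi|\le1,\qquad (X,t\nabla f(X))\in V\quad\text{for }X\in\operatorname{supp}\zeta,\ 0\le t\le1.$$

Consider the Hamiltonian $-\varphi f$. Its orbits have $|\dot X|\le1$, and the nonconstant ones remain in the support of $\varphi$. Hence its flow is complete, and its time-one map $\psi_\delta$ changes $\langle z\rangle$ by at most an absolute factor. In $V$ the equations are $\dot X=0$ and $\dot P=\nabla f$. Therefore $\psi_\delta$ maps $\{P=0\}$ onto $\{P=\nabla f(X)\}$.

Fix one such function $\delta_1$, with associated $f_1$, and put $g(P)=f_1(P_2,P_1)$. Then $J\psi_{\delta_1}J$ maps $\{X=0\}$ onto $\{X=\nabla g(P)\}$. Moreover $g=4(1+P_2)P_1$ on an open neighborhood $O\subset\{P_2>-\frac12\}$ of the ray $\{P_1=0,\ P_2\ge0\}$.

Now choose a second function $\delta$, so small that its $f$ has two further properties:

- $\nabla f(X)\in O$ for every $X$;
- $\zeta=1$ near every $X$ with $X_1\ge0$ and $|X_2|\le4|f_{X_1}(X)|$.

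Suppose that $P=\nabla f(X)$ and $X=\nabla g(P)$. By the first property,
$$X_1=4(1+P_2)>0,\qquad X_2=4P_1=4f_{X_1}(X).$$
By the second property and (5), $P_2\ge1+X_1$. Then $X_1\ge4(2+X_1)$, which is impossible. The two graphs are therefore disjoint, and $\psi=\psi_\delta^{-1}J\psi_{\delta_1}J$ has the required properties. ∎

**Nonexistence Theorem.** *Let $M=R^n/Z^n$ with $n\ge2$. There are a smooth autonomous Hamiltonian $H$ and points $a,b\in M$ such that*
$$c^{-1}|p|^2-c\le H(x,p)\le c(1+|p|^2)$$
*for some $c>0$, and no trajectory joins $a$ to $b$ in time 1.*

*Proof.* It suffices to treat $n=2$, since free coordinates can be added. Choose an orthonormal basis $e_1,e_2$ with irrational slopes. Put $b=0$ and take $a\notin Re_1+Z^2$.

The free flow carries $T_a^*M$ in time 1 onto
$$\mathcal L=\{(x,p):x\equiv a+p\}.$$
This meets $T_0^*M$ at the points $(0,m)$ with $m\in-a+Z^2$. For each such $m$, change the signs of $e_1,e_2$ so that $m\cdot e_i\ge0$. Using this basis for $X$ and $P$, define the symplectic covering
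$$\Theta_m(X,P)=(X\bmod Z^2,\ m+X+P).$$

The preimages of $T_0^*M$, $\mathcal L$ and $T_a^*M$ are $\{X\in Z^2\}$, $\{P\in Z^2\}$ and $\{X\in a+Z^2\}$. By irrationality, $\Sigma$ meets the first only where $X=0$ and the second only where $P=0$. It misses the third by the choice of $a$.

The maps $\Theta_m|_\Sigma$ are injective and have disjoint images. Indeed, equal positions force the two vectors $X$ to be equal, since $e_1$ has irrational slope. Equal momenta then make the lattice vector $m-m'$ parallel to $e_2$, so $m=m'$. Furthermore,
$$|p|^2\ge|m|^2+|z|^2\quad\text{at }\Theta_m(z),\ z\in\Sigma.$$
Thus these maps form a proper embedding of a disjoint union of copies of $\Sigma$.

As in the tubular neighborhood theorem, the combined map is injective on some open neighborhoods $U_m$ of these copies. Shrink $U_m$ so that it lies within distance 1 of $\Sigma$ and meets the three preimages only in $\{X=0\}$ and $\{P=0\}$. On $U_m$, the quantities $1+|p\circ\Theta_m|$ and $1+|m|+|z|$ are comparable, with absolute constants. In particular, the sets $\Theta_m(U_m)$ are locally finite.

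Take $\psi_m$ from Proposition 5 for $U_m$. Define $\Psi=\Theta_m\psi_m\Theta_m^{-1}$ on $\Theta_m(U_m)$, and let $\Psi$ be the identity elsewhere. The transplanted supports are closed and locally finite, so $\Psi$ is a symplectic diffeomorphism of $T^*M$. It fixes $T_a^*M$, changes $1+|p|$ by a bounded factor, and satisfies
$$\Psi(T_0^*M)\cap\mathcal L=\varnothing.$$

Put $H=\frac12|p\circ\Psi|^2$. This has the stated growth, and $\Psi$ maps its trajectories to free trajectories. A trajectory from $a$ to $0$ of duration 1 would therefore give a point of $\Psi(T_0^*M)\cap\mathcal L$. ∎

Hence condition (2) cannot be removed from the theorem of [5], even for autonomous systems. Lifted to $R^n$, the example satisfies all the hypotheses of Corollary 1, and it shows that Corollary 3 is confined to dimension one. By Corollary 2, the same two points of the torus are nevertheless joined by infinitely many trajectories for almost every duration.

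## References

1. R. T. Rockafellar, Existence theorems for general control problems of Bolza and Lagrange, *Advances in Math.* **15** (1975), 312–333.
2. P. H. Rabinowitz, Periodic solutions of Hamiltonian systems, *Comm. Pure Appl. Math.* **31** (1978), 157–184.
3. K. Cieliebak, Pseudo-holomorphic curves and periodic orbits on cotangent bundles, *J. Math. Pures Appl.* **73** (1994), 251–278.
4. A. Abbondandolo and M. Schwarz, On the Floer homology of cotangent bundles, *Comm. Pure Appl. Math.* **59** (2006), 254–316.
5. A. Abbondandolo and A. Figalli, High action orbits for Tonelli Lagrangians and superlinear Hamiltonians on compact configuration spaces, *J. Differential Equations* **234** (2007), 626–653.
6. P. Biran, L. Polterovich and D. Salamon, Propagation in Hamiltonian dynamics and relative symplectic homology, *Duke Math. J.* **119** (2003), 65–118.
7. M. Entov and L. Polterovich, Lagrangian tetragons and instabilities in Hamiltonian dynamics, *Nonlinearity* **30** (2017), 13–34.
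8. M. Chaperon, Une idée du type « géodésiques brisées » pour les systèmes hamiltoniens, *C. R. Acad. Sci. Paris* **298** (1984), 293–296.
9. F. Laudenbach and J.-C. Sikorav, Persistance d'intersection avec la section nulle au cours d'une isotopie hamiltonienne dans un fibré cotangent, *Invent. Math.* **82** (1985), 349–357.
10. C. Viterbo, Symplectic topology as the geometry of generating functions, *Math. Ann.* **292** (1992), 685–710.
11. M. Struwe, Existence of periodic solutions of Hamiltonian systems on almost every energy surface, *Bol. Soc. Brasil. Mat.* **20** (1990), 49–58.
12. M. Struwe, *Variational Methods*, 4th ed., Springer, Berlin, 2008.
13. J.-P. Serre, Homologie singulière des espaces fibrés. Applications, *Ann. of Math.* **54** (1951), 425–505.
14. V. Benci, D. Fortunato and A. Masiello, On the geodesic connectedness of Lorentzian manifolds, *Math. Z.* **217** (1994), 73–93.
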